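# What Finite Precision Costs a 2-PAM Demodulator: A Sharp High-Rate Converse for Integer Metrics, and the Worst-Case SNR

Claude

*Autonomous unpublished manuscript*

## Abstract

A practical receiver quantizes each channel output and decodes by adding integers. We study the capacity lost to each of these constraints on the 2-PAM Gaussian channel with gain $g$.

First, we consider matched decoding with uniform inputs. We prove Yu's conjecture that the smallest relative loss of an $N$-level quantizer decreases with the SNR. Its supremum is exactly the Lloyd–Max distortion of a unit Gaussian.

Our main result concerns mismatched decoding, where a fixed symbol-by-symbol demodulator outputs one of $N$ consecutive integers and the decoder maximizes the accumulated metric. For fixed $g$ and $N\to\infty$, the smallest capacity loss over **all such demodulators and all codes** is
$$\Big(\tfrac23\,g^2\,\mathrm{mmse}(g)+o(1)\Big)\frac{\ln N}{N^2},$$
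where $\mathrm{mmse}(g)$ is the minimum mean-square error of one uniform input symbol. The earlier prediction of this formula relied on a converse theorem that has been refuted. We prove it with a new converse, which shows that a nearly capacity-achieving monotone metric has nearly constant slope far into the tails of the noise. We also show that the worst-case loss over binary-input symmetric channels is $\Theta((\ln N)^2/N^2)$.

# Chapter 1. Introduction

Demodulators are usually designed by maximizing a computable rate. With a matched decoder, this is the mutual information. With integer metrics, it is the generalized mutual information (GMI).

The GMI is only the rate achieved by random codes, and a code built for the demodulator can do better. A GMI calculation therefore does not show how much precision a receiver needs. For that, we need a converse that holds for every code. This paper gives one that is asymptotically exact at high resolution.

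## 1.1 Background

The optimal quantizer for a binary input partitions the log-likelihood ratio (LLR) into intervals [8]. With $N$ levels and matched decoding, it loses $O(N^{-2})$ on every binary-input channel [7]. For 2-PAM in Gaussian noise, a hard decision keeps at least $2/\pi$ of the mutual information, whereas no fixed fraction is guaranteed for general binary-input distributions [2]. Yu [17] reduced the small SNR design problem to Lloyd–Max quantization. He conjectured that the minimum relative loss decreases with the SNR.

Integer metrics were studied through random-coding rates in [3, 10]. In [17, Appendix D], a heuristic calculation gives a GMI loss proportional to $\ln N/N^2$. The same order governs uniform mean-square quantization of a Gaussian variable [5]. Related high-resolution results treat Gaussian codebooks [18] and a quantizer with lattice-valued LLRs [16]. These works evaluate particular codes or quantizers.

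To pass from the GMI to the mismatched capacity, [17] invokes Balakirsky's binary-input converse [1]. That converse is false, because superposition codes can exceed the random-coding rate [13]. Its faulty steps were located in [11]. Valid single-letter converses were obtained from auxiliary receivers [6, 14]. Section 3.4 shows that the binary-input bound of [14], which tightens the earlier ones, cannot detect the factor $\ln N$.

## 1.2 Layout

Chapter 2 settles the conjecture on matched decoding. Chapter 3 presents the integer-metric law and the converse behind it. Chapter 4 lists open problems. The longer proofs are in the appendices.

## 1.3 Preliminaries

Channels are memoryless, with input $X\in\{\pm1\}$, output $Y$, LLR $L$ and capacity $C$. Logarithms are natural. The Gaussian channel is $Y=gX+W$, with $g>0$ and $W\sim\mathcal N(0,1)$, so that $L=2gY$.

Let $\sigma(t)=1/(1+e^{-t})$. The divergence between binary distributions with log-odds $s$ and $t$ is
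$$d(s\|t)=\int_s^t\big(\sigma(u)-\sigma(s)\big)\,du=\tfrac12\sigma'(\xi)(s-t)^2 \tag{1}$$
for some $\xi$ between $s$ and $t$.

If $P(X=1)=p$ and $\kappa=\ln\frac p{1-p}$, the posterior probability of $X=1$ is $\sigma(L+\kappa)$. For any finite-valued function $Z$ of $Y$,
$$I(X;Y)-I(X;Z)=\min_{\rho(\cdot)}\ \mathrm E\,d\big(L+\kappa\,\|\,\rho(Z)+\kappa\big). \tag{2}$$
The minimizing $\rho(z)$ is the LLR of the event $\{Z=z\}$.

# Chapter 2. Worst-Case SNR for Matched Decoding

This chapter shows that a quantizer designed for small SNR has a guarantee at every SNR.

## 2.1 Problem Definition

Consider the Gaussian channel with a uniform input. The relative loss of a quantizer $Z(Y)$ is
$$R_Z(g)=1-\frac{I(X;Z)}{I(X;Y)}.$$
Let $R_N(g)$ be its infimum over all measurable quantizers with at most $N$ outputs.

Let $D_N$ be the least mean-square error of an $N$-level quantizer for $W$. It is attained by the Lloyd–Max quantizer, which is unique [15] and hence symmetric. It satisfies $N^2D_N\to\sqrt3\pi/2$ [4].

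## 2.2 Monotonicity of the Relative Loss

We begin with thresholds that do not adapt to the channel.

**Theorem 1.** *Let $Z$ partition $\mathbb R$ into $N\ge2$ nondegenerate intervals, with thresholds that are symmetric about $0$ and independent of $g$. Then $R_Z(g)$ is strictly decreasing in $g$.*

Appendix A proves this one cell at a time. Appendix B shows that the optimal thresholds are symmetric and deduces the conjecture.

**Theorem 2.** *For every $N\ge2$, the function $R_N(g)$ is strictly decreasing, and*
$$\sup_{g>0}R_N(g)=\lim_{g\to0}R_N(g)=D_N.$$
*The fixed Lloyd–Max quantizer satisfies $I(X;Z)>(1-D_N)\,I(X;Y)$ for every $g>0$.*

## 2.3 Summary

One quantizer, scaled only by the noise level, has the best possible worst-case relative loss. Adapting the thresholds to the SNR cannot improve this guarantee. The estimate $\sqrt3\pi/(2N^2)$ proposed in [17] is asymptotically the true worst case.

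# Chapter 3. Mismatched Decoding with Integer Metrics

This chapter determines the high-rate loss when the code and the demodulator are optimized together.

## 3.1 Problem Overview

A demodulator is a bounded measurable function $q(Y)$, the same at every time. The decoder selects the codeword maximizing $\sum_i x_iq(Y_i)$, and ties count as errors. The mismatched capacity $C'(q)$ is the supremum of the rates at which some sequence of codes has vanishing average error probability. Define
$$\Delta_N=C-\sup\{C'(q):\ q\text{ takes values in a set of $N$ consecutive integers}\}.$$
We do not assume that $q$ is symmetric or monotone.

The natural demodulator rounds a scaled LLR. It spends most of its levels on rare outputs, which produces the factor $\ln N$. One could instead concentrate the thresholds on likely outputs and design the code to tolerate the distorted metric. We show that this gains nothing to first order.

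**Definition.** A channel is *regular* if $L$ has everywhere positive conditional densities $f_+$ and $f_-$ on $\mathbb R$, the function $\ln f_+$ is locally Lipschitz, and $|(\ln f_+)'(t)|\le Be^{B|t|}$ almost everywhere for some constant $B$.

Since $L$ is the LLR, $f_+(t)=e^tf_-(t)$.

## 3.2 Asymptotic Loss of Capacity in the High-Rate Limit

**Theorem 3.** *Consider a regular channel with $\ln f_+(t)=-(\beta+o(1))|t|^\gamma$ as $|t|\to\infty$, where $\beta>0$ and $\gamma>1$. Let $J=\mathrm E\,\sigma'(L+\kappa)$ under the capacity-achieving input. Then, as $N\to\infty$,*
$$\Delta_N=(1+o(1))\,\frac J6\,\frac{r_N^2}{N^2},\qquad r_N=\Big(\frac{2\ln N}\beta\Big)^{1/\gamma}.$$
*Random codes with a uniformly rounded and clipped LLR attain this asymptotic loss.*

For the Gaussian channel, $f_+$ is the density of $\mathcal N(2g^2,4g^2)$. Thus $\gamma=2$, $\beta=1/(8g^2)$ and $4J=\mathrm E\,\mathrm{sech}^2(gY)=\mathrm{mmse}(g)$.

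**Corollary 4.** *For the 2-PAM Gaussian channel with fixed $g>0$,*
$$\Delta_N=\Big(\tfrac23\,g^2\,\mathrm{mmse}(g)+o(1)\Big)\frac{\ln N}{N^2}.$$

The constant is the quantity $4A$ predicted in [17, Appendix D]. Heavier LLR tails cost more, and fading gives the worst possible order.

**Theorem 5.** *Uniformly over binary-input symmetric channels,*
$$\Delta_N\le\big(\tfrac12+o(1)\big)\frac{(\ln N)^2}{N^2}.$$
*For 2-PAM over i.i.d. Rayleigh fading known to the demodulator, at any fixed SNR, $\Delta_N=\Theta((\ln N)^2/N^2)$.*

Both theorems are proved in Appendix D, using the next section.

## 3.3 A Converse on the Slope of the Metric

We first reduce to monotone demodulators.

**Lemma 6.** *On a regular channel, every finite-valued $q$ can be replaced by a nondecreasing function $\tilde q(L)$, with values in the same set, such that $C'(\tilde q)\ge C'(q)$.*

*Proof.* Choose a nondecreasing $\tilde q(L)$ with the same law as $q(Y)$ given $X=-1$. For every $z$, the Neyman–Pearson lemma gives
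$$P(\tilde q>z\mid X=1)\ge P(q>z\mid X=1).$$
For any transmitted word $x$, we can therefore couple the metrics so that $x_i\tilde q_i\ge x_iq_i$ for all $i$. Decoding is correct exactly when $\sum_{i:x_i'\ne x_i}x_iq_i>0$ for every competing codeword $x'$. The replacement preserves these inequalities. ∎

Fix a smooth probability density $\psi$ supported on $[-1,1]$, and let $\psi_h(t)=\psi(t/h)/h$. For a nondecreasing function $q$ of the LLR, define
$$s_h(u)=\int\psi_h(t-u)\,dq(t),\qquad m(r)=\min_{|t|\le r+1}f_+(t).$$
Thus $s_h(u)$ is the average slope of $q$ near $u$.

**Theorem 7.** *For every regular channel and every $h\in(0,\frac12]$, there is a constant $c$ with the following property. Let $r\ge1$, and let $q(L)$ be bounded and nondecreasing. If*
$$s_h(u_0)>e^{15h}s_h(u_1)\quad\text{for some }u_0,u_1\in[-r,r],$$
*then $C-C'(q)\ge e^{-cr}m(r)$.*

Under the tail assumption of Theorem 3, this bound is $\exp(-(\beta+o(1))r^\gamma)$. That exponent is sharp, since clipping the exact LLR at $\pm(r-1)$ loses at most this much (Appendix D.1).

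The proof is in Appendix C. It perturbs the channel by degrading it near $u_1$ and improving it near $u_0$. A codeword drawn from the posterior of the perturbed channel competes against the transmitted word on the true channel. Reliable decoding then forces a differential inequality on the equivocation. Integrating this inequality shows that the code has negligible equivocation on a channel of smaller capacity.

Coupling the channel to an auxiliary receiver is an idea from [6, 14], and our formula for the derivative of the equivocation is a form of the generalized EXIT formula [9]. The new step is to combine them along a path of channels.

## 3.4 Comparison with the Earlier Converse

For binary inputs, the bound of [14, Lemma 1] maximizes over the input law the minimum of $I(X;Z)$. The minimum is over auxiliary outputs $Z$ satisfying
$$\mathrm E[q\mid X=1,Z=z]\le \mathrm E[q\mid X=-1,Z=z]$$
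whenever both inputs are possible given $z$.

On the Gaussian channel with uniform input, put $\pi=\sigma(L)$, $q=\lfloor N\pi\rfloor$ and $\hat\pi=(q+\frac12)/N$. For each such $z$, predict $X=1$ with a probability lying between the two conditional means of $\hat\pi$. By Jensen's inequality, the log-loss of this prediction is at most that of $\hat\pi$. Hence every admissible $Z$ satisfies
$$C-I(X;Z)\le \mathrm E\frac{(\pi-\hat\pi)^2}{\hat\pi(1-\hat\pi)}\le\frac1{N^2}\,\mathrm E\frac1{\pi(1-\pi)}=O(N^{-2}).$$
So that bound cannot give even the order of Corollary 4.

## 3.5 Summary

On the Gaussian channel, integer metrics cost a factor of order $\ln N$ more than matched decoding, whatever the code. A matched $b$-bit quantizer loses $O(4^{-b})$. To keep that loss with integer metrics, the necessary and sufficient word length is $b+\frac12\log_2b+O(1)$ bits.

# Chapter 4. Conclusion and Future Work

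We identified the worst SNR for matched quantization of 2-PAM, and the high-rate cost of integer metrics over all codes. Three questions are left open.

1. For Rayleigh fading we obtain only the order of the loss. The factor $e^{-cr}$ in Theorem 7 is no longer negligible for exponential tails.
2. Our constant $c$ grows like $1/h$. We do not know whether a slope error of relative size $h$ always costs order $h^2$.
3. Lemma 6 uses the binary input. Larger constellations, including 8PSK with bit metrics, need a further idea.

# Appendix A. Proof of Theorem 1

Let $\phi$ be the standard normal density. The output density is $e^{-g^2/2}\phi(y)\cosh(gy)$. Using (1), define
$$D(x,\lambda)=\cosh x\;d(2x\|2\lambda)=\int_\lambda^x\sinh(x-\theta)\,\mathrm{sech}\,\theta\,d\theta,$$
$$G_A(g)=\min_c\int_A\phi(y)D(gy,gc)\,dy.$$
By (2), $R_Z=\sum_AG_A/G_{\mathbb R}$, where the sum is over the cells.

The minimizer $c$ is interior to $A$, depends smoothly on $g$, and is $0$ when $A$ is symmetric. We may therefore differentiate $G_A$ with $c$ held fixed. With $k=gG_{\mathbb R}'/G_{\mathbb R}$, it suffices to prove that each cell satisfies
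$$\int_A\phi(y)\,(g\partial_g-k)D(gy,gc)\,dy<0. \tag{3}$$
Up to reflection, each cell is either $(-b,b)$ with $b<\infty$, or $(a,b)$ with $0\le a<b\le\infty$.

**Step 1: an increasing function.** Let $D_0(x)=D(x,0)$. For $x>0$, let $\nu_x$ be the probability law on $(0,x)$ with density $\sinh(x-\theta)\,\mathrm{sech}\,\theta/D_0(x)$. If $x<x'$, the ratio $\sinh(x-\theta)/\sinh(x'-\theta)$ decreases on $(0,x)$. So $\nu_x$ is strictly stochastically increasing in $x$.

We have $D_0''=D_0+\mathrm{sech}\,x$. The function $u=xD_0'$ therefore satisfies $u(0)=u'(0)=0$ and
$$u''-u=\mu(x)\,\mathrm{sech}\,x,\qquad \mu(x)=2+2D_0(x)\cosh x-x\tanh x.$$
Solving this equation gives
$$\mathcal E(x):=\frac{xD_0'(x)}{D_0(x)}=\int\mu\,d\nu_x.$$
Since $D_0'(x)=\int_0^x\cosh(x-\theta)\,\mathrm{sech}\,\theta\,d\theta\ge x\,\mathrm{sech}\,x$, we get
$$\mu'(x)\ge2x-\tanh x-x\,\mathrm{sech}^2x>0.$$
Thus $\mathcal E$ is strictly increasing and exceeds $\mu(0)=2$. With $w(x)=\phi(x)D_0(gx)$, the definition of $k$ reads
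$$\int_0^\infty\big(\mathcal E(gx)-k\big)w(x)\,dx=0. \tag{4}$$
In particular, $k>2$.

**Step 2: the part $c<y<b$.** For $x>0$ and $\lambda\ge0$,
$$D(\lambda+x,\lambda)=D_0(x)U(x,\lambda),\qquad U(x,\lambda)=\int\frac{d\nu_x(\theta)}{\cosh\lambda+\sinh\lambda\tanh\theta}.$$
The function $U$ is nonincreasing in both arguments. Hence, for $y=c+x$,
$$g\partial_gD(gy,gc)\le\mathcal E(gx)D(gy,gc).$$
The contribution of this part to (3) is therefore at most
$$\int_0^\infty\big(\mathcal E(gx)-k\big)w(x)\chi(x)\,dx,\qquad \chi(x)=e^{-cx-c^2/2}\,U(gx,gc)\,\mathbf 1\{x<b-c\}.$$
The function $\chi$ is nonincreasing, and it is nonconstant because $c>0$ or $b<\infty$. The factor $\mathcal E(gx)-k$ changes sign once, from negative to positive. By (4), the integral is negative. For a symmetric cell, the two halves contribute equally, so (3) follows.

**Step 3: the part $0\le a<y<c$.** Here
$$D(gy,gc)=\int_y^c g\sinh\big(g(t-y)\big)\,\mathrm{sech}(gt)\,dt.$$
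Put $z=g(t-y)\le gt$. Applying $g\partial_g$ to the logarithm of the integrand gives
$$1+z\coth z-gt\tanh(gt)\le1+\frac{2gt}{\sinh(2gt)}\le2<k,$$
because $z\coth z$ is increasing. So this part also contributes negatively to (3). ∎

# Appendix B. Proof of Theorem 2

**Existence of an optimum.** For fixed $t<t'$, the difference $d(L\|t')-d(L\|t)$ decreases in $L$. By (2), interval cells therefore suffice. An optimum exists by compactness of the ordered thresholds in the extended real line. It has $N$ nondegenerate cells, since splitting a cell strictly increases the mutual information.

Let $t_1<\dots<t_{N-1}$ be its thresholds in LLR units, and let $\rho_j$ be the LLR of the $j$th cell. Optimality requires $d(t_j\|\rho_j)=d(t_j\|\rho_{j+1})$, that is,
$$\sigma(t_j)=\frac1{\rho_{j+1}-\rho_j}\int_{\rho_j}^{\rho_{j+1}}\sigma(u)\,du. \tag{5}$$
Write these conditions as $t=\Psi(t)$, where $\Psi$ computes the $\rho_j$ and then applies (5). Both operations are nondecreasing in every argument.

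**Symmetry.** We use a shift argument of the kind familiar for log-concave sources [15]. When a cell $A$ is translated in LLR units, its LLR changes at the rate
$$1-\frac{\mathrm E[L\mid L\in A,X=1]-\mathrm E[L\mid L\in A,X=-1]}{4g^2}<1.$$
When $\rho_j$ and $\rho_{j+1}$ are translated together, the solution of (5) moves at rate at most $1$. This follows from $\sigma'=\sigma(1-\sigma)$ and Jensen's inequality. Hence $\Psi(t+\delta)<\Psi(t)+\delta$ in every coordinate for $\delta>0$.

Suppose two fixed points had $\delta=\max_j(t_j-t_j')>0$. Then $t\le\Psi(t'+\delta)<t'+\delta$ in every coordinate, a contradiction. So the fixed point is unique. Its reflection is also a fixed point, and therefore it is symmetric.

**Monotonicity.** Let $g<g'$, and let $Z$ be optimal at $g$. Theorem 1 gives
$$R_N(g')\le R_Z(g')<R_Z(g)=R_N(g).$$

**Small SNR limit.** Recall that $I(X;Y)\sim g^2/2$ as $g\to0$. By (1), $d(2gy\|2gc)\le g^2(y-c)^2/2$. Using the Lloyd–Max cells and reconstruction points in (2) gives $\limsup_{g\to0}R_Z(g)\le D_N$. Theorem 1 then gives $R_Z(g)<D_N$ for all $g>0$.

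Conversely, the output density is at least $e^{-g^2/2}\phi(y)$. For small $g$, Pinsker's inequality and the triangle inequality show that every $N$-level quantizer loses at least
$$\frac{g^2}2e^{-g^2/2}\Big(\sqrt{D_N}-\big\|W-g^{-1}\tanh(gW)\big\|_2\Big)^2.$$
The norm tends to $0$, so $R_N(g)\to D_N$. ∎

# Appendix C. Proof of Theorem 7

We may take $q$ to be right-continuous. For $j=0,1$, write $s_j=s_h(u_j)$ and $\psi_j(t)=\psi_h(t-u_j)$. Constants depend only on the channel and on $h$.

## C.1 The Auxiliary Channels

For $(a,b)\in[0,\eta]^2$, put $\omega=a\psi_1-b\psi_0$. Define a channel with output $S$ and conditional densities
$$v_+=f_++\omega',\qquad v_-=f_-.$$
Its LLR is $\lambda(t)=t+\ln\big(1+\omega'(t)/f_+(t)\big)$.

Choose $\eta=e^{-c_1r}m(r)$. By regularity, a sufficiently large $c_1$ ensures, for all $r\ge1$, that
$$\tfrac12\le v_+/f_+\le\tfrac32,\qquad e^{-h}\le\lambda'\le e^h\ \text{ a.e.},\qquad|\omega|\le\tfrac12h\,m(r). \tag{6}$$

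Let $X^n$ have any distribution, and let $S^n$ be its output over this memoryless channel. Write $S_{\setminus i}$ for all outputs except the $i$th. Define
$$p_i=P(X_i=1\mid S_{\setminus i}),\qquad \pi_i(t)=\frac{p_ie^{\lambda(t)}}{p_ie^{\lambda(t)}+1-p_i},$$
$$H(a,b)=\frac1nH(X^n\mid S^n),\qquad\Gamma(t)=\frac1n\sum_i\mathrm E\big[p_i(1-\pi_i(t))\big].$$
Thus $\pi_i(S_i)=P(X_i=1\mid S^n)$.

The function $\Gamma$ depends on the input law and on $(a,b)$. Since $0<\lambda'\le2$, it always satisfies
$$\Gamma(t)\le e^{2|t-t'|}\,\Gamma(t'). \tag{7}$$
We write $\Gamma_j=\Gamma(u_j)$.

## C.2 Derivatives of the Equivocation

**Lemma 8.** *For every $n$ and every input law,*
$$e^{-3h}\Gamma_1\le\partial_aH\le e^{3h}\Gamma_1,\qquad e^{-3h}\Gamma_0\le-\partial_bH\le e^{3h}\Gamma_0.$$

*Proof.* Differentiate
$$nH=-\sum_xP(x)\int\prod_iv_{x_i}(z_i)\,\ln P(x\mid z)\,dz$$
with respect to $a$. Differentiation under the integral is justified because $v_+/f_+$ is bounded above and below, and $\partial_av_+/f_+$ is bounded. The term from differentiating $\ln P(x\mid z)$ vanishes, since the posterior sums to $1$.

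The term from the $i$th density involves only words with $x_i=1$. For those words,
$$\ln P(x\mid z)=\ln\pi_i(z_i)+\ln P(x\mid X_i=1,z_{\setminus i}).$$
The last term does not depend on $z_i$, so it integrates to zero against $\psi_1'(z_i)$. Integrating by parts and using $(\ln\pi_i)'=(1-\pi_i)\lambda'$ gives
$$\partial_aH=-\frac1n\sum_i\mathrm E\Big[p_i\int\psi_1'\ln\pi_i\,dt\Big]=\int\psi_1\lambda'\,\Gamma\,dt.$$
Likewise, $\partial_bH=-\int\psi_0\lambda'\,\Gamma\,dt$. Now apply (6) and (7). ∎

## C.3 The Constraint Imposed by the Decoder

**Lemma 9.** *Let $X^n$ be uniform on a code whose $q$-decoder has error probability $P_e$ on the true channel. Then, at every $(a,b)\in[0,\eta]^2$,*
$$e^{4h}as_1\Gamma_1-e^{-4h}bs_0\Gamma_0\ge-\|q\|_\infty P_e.$$

*Proof.* Let $F_+$ be the distribution function of $f_+$. Then $F_++\omega$ is that of $v_+$, and the increasing bijection $T=F_+^{-1}\circ(F_++\omega)$ carries $v_+$ to $f_+$. Set
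$$L_i=\begin{cases}T(S_i),&X_i=1,\\ S_i,&X_i=-1.\end{cases}$$
The pair $(X^n,L^n)$ has the law of the true channel.

Draw a codeword $\tilde X^n$ from the posterior given $S^n$, conditionally independently of $X^n$. The sum $\sum_i(X_i-\tilde X_i)q(L_i)$ is nonnegative whenever decoding is correct, and is always at least $-2n\|q\|_\infty$. Given $S^n$, its $i$th term has mean
$$2\pi_i(S_i)\big(1-\pi_i(S_i)\big)\big[q(T(S_i))-q(S_i)\big].$$
Given $S_{\setminus i}$, the density of $S_i$ is $p_iv_++(1-p_i)v_-$, and its product with $\pi_i$ is $p_iv_+$. Averaging therefore gives
$$\int\Gamma(z)v_+(z)\big[q(T(z))-q(z)\big]dz\ge-\|q\|_\infty P_e. \tag{8}$$

By Fubini's theorem, the left side equals
$$\int\Big(\int_{T^{-1}(t)}^t\Gamma(z)v_+(z)\,dz\Big)dq(t).$$
The definition of $T$ gives $\int_{T^{-1}(t)}^tv_+=\omega(t)$. Together with (6), this implies $|T^{-1}(t)-t|\le h$. The inner integral is thus $\omega(t)\Gamma(\xi_t)$ for some $\xi_t$ with $|\xi_t-t|\le h$.

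On the support of $\psi_j$ we have $|\xi_t-u_j|\le2h$. So (7) gives
$$\omega(t)\Gamma(\xi_t)\le e^{4h}a\psi_1(t)\Gamma_1-e^{-4h}b\psi_0(t)\Gamma_0.$$
Integrating against $dq$ and using (8) proves the lemma. ∎

## C.4 Integrating along a Path

Take any sequence of codes with $P_e\to0$, keeping $q$, $r$ and $h$ fixed. Fano's inequality gives $H(0,0)\to0$.

Since $s_0>e^{15h}s_1$, Lemma 9 gives $b\Gamma_0\le e^{-7h}a\Gamma_1+o(1)$. Here and below, $o(1)$ is uniform in $(a,b)$ as $n\to\infty$. By Lemma 8 and $1+h\le e^h$,
$$a\,\partial_aH+(1+h)\,b\,\partial_bH\ \ge\ e^{-3h}a\Gamma_1-e^{4h}b\Gamma_0\ \ge\ -o(1). \tag{9}$$
Set
$$M=2e^{4r+6h},\qquad a_0=\eta M^{-1-2/h}.$$
By (7), each of $\Gamma_0,\Gamma_1$ is at most $e^{4r}$ times the other.

**Step 1: a channel with small equivocation.** On the ray $b=Ma$, Lemma 8 gives
$$\frac{dH}{da}\le\big(e^{3h+4r}-e^{-3h}M\big)\Gamma_0\le0.$$
Hence $H(\eta/M,\eta)\le H(0,0)\to0$.

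**Step 2: transfer to a second channel.** Consider the path
$$a(\theta)=a_0e^\theta,\qquad b(\theta)=\frac{a_0}Me^{(1+h)\theta},\qquad0\le\theta\le\frac2h\ln M.$$
It stays in $[0,\eta]^2$ and ends at $(\eta/M,\eta)$. By (9), $dH/d\theta\ge-o(1)$, and the range of $\theta$ does not depend on $n$. Hence $H(a_0,a_0/M)\to0$.

The limiting rate of the codes is therefore at most the capacity $C_0$ of the auxiliary channel at $(a_0,a_0/M)$. This proves $C'(q)\le C_0$.

**Step 3: the second channel has smaller capacity.** Apply Lemma 8 with $n=1$ and $P(X=1)=p$. In this case, $\Gamma_1\ge\frac12p(1-p)e^{-r}$. On the ray $b=a/M$,
$$\frac{dH}{da}\ge\Big(e^{-3h}-\frac{e^{3h+4r}}M\Big)\Gamma_1=\tfrac12e^{-3h}\Gamma_1\ge\frac{p(1-p)e^{-r}}{20}.$$
At $(a_0,a_0/M)$, this gives
$$I(X;S)\le I(X;L)-\frac{p(1-p)\,a_0e^{-r}}{20}.$$
Choose $c_2>0$ so that $I(X;L)\le C/2$ whenever $p(1-p)<c_2$. Then
$$C-C_0\ge\min\{C/2,\ c_2a_0e^{-r}/20\}.$$
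Since $m(r)\le1$ and $r\ge1$, the right side is at least $e^{-cr}m(r)$ for a suitable $c$. ∎

# Appendix D. Proofs of Theorems 3 and 5

## D.1 Achievability

For every input law $P$ and every $\alpha>0$, random coding achieves the GMI [12]:
$$C'(q)\ge \mathrm E\ln\frac{e^{\alpha Xq(Y)/2}}{\sum_xP(x)e^{\alpha xq(Y)/2}}=I(X;Y)-\mathrm E\,d\big(L+\kappa\,\|\,\alpha q(Y)+\kappa\big).$$
Use the capacity-achieving input. Let $K=\lfloor(N-1)/2\rfloor$ and $\alpha=\rho/K$, where $\rho>0$ is the clipping level. Let $q$ be the integer in $[-K,K]$ nearest to $L/\alpha$.

When $|L|>\rho$, the divergence is at most $\ln(1+e^{|\kappa|-\rho})$. When $|L|\le\rho$, we use (1) and $|(\ln\sigma')'|\le1$. Together these give
$$\Delta_N\le\frac{\alpha^2e^\alpha}2\,\mathrm E\big[\sigma'(L+\kappa)\,\mathrm{dist}(L/\alpha,\mathbb Z)^2;\ |L|\le\rho\big]+e^{|\kappa|-\rho}P(|L|>\rho). \tag{10}$$
If the LLR is clipped without rounding, the last term alone bounds the loss.

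For Theorem 3, take $\rho=(1+\varepsilon)r_N$. Both $f_+$ and $f_-$ have the stated tail exponent, so the last term of (10) is at most $N^{-2(1+\varepsilon)^\gamma+o(1)}=o(N^{-2})$. The periodic function $\mathrm{dist}(\cdot,\mathbb Z)^2$ has mean $1/12$, and $L$ has a density. The expectation therefore tends to $J/12$ as $\alpha\to0$. Letting $\varepsilon\to0$ gives
$$\limsup_N\,(N/r_N)^2\Delta_N\le J/6. \tag{11}$$

For a symmetric channel, $\kappa=0$. The expectation in (10) is at most $1/16$. Taking $\rho=2\ln N$ gives the uniform upper bound of Theorem 5.

## D.2 Converse for Theorem 3

By Lemma 6, there are nondecreasing demodulators $q_N(L)$, with values in $N$ consecutive integers, such that
$$C-C'(q_N)\le\Delta_N+N^{-3}.$$
Fix $h\in(0,\frac12]$ and take $r=(1-h)r_N$. Since $\gamma>1$,
$$e^{-cr}m(r)=N^{-2(1-h)^\gamma+o(1)}.$$
By (11), this exceeds $\Delta_N+N^{-3}$ for large $N$. Theorem 7 then shows that the values of $s_h$ on $[-r,r]$ differ by a factor of at most $e^{15h}$. Since $\int s_h\le N$,
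$$s_h(u)\le e^{15h}\frac N{2r}\qquad(|u|\le r). \tag{12}$$

Let $w=\sqrt h$, and let $\mathcal I$ consist of the grid intervals $[jw,(j+1)w)$ contained in $[-1/h,1/h]$. Every jump of $q_N$ has size at least $1$. Integrate (12) over the $h$-neighborhood of an interval $I\in\mathcal I$. For large $N$, this shows that the jumps cut $I$ into at most
$$k=1+(w+2h)\,e^{15h}\frac N{2r}$$
pieces.

Let $p_N$ maximize $I(X;q_N)$ over the input laws. Let $\kappa_N$ be its log-odds, and let $f_N$ be the resulting density of $L$. Under this input,
$$C'(q_N)\le I(X;q_N)\le I(X;L)\le C.$$
The left side tends to $C$. By strict concavity of $I(X;L)$, the sequence $p_N$ converges to the capacity-achieving input.

Refining the cells of $q_N$ by $\mathcal I$ can only increase the mutual information. The LLR of a piece $A\subset I$ lies in $A$. By (1), its contribution to (2) is therefore at least
$$\frac{|A|^3}{24}\,\inf_If_N\,\inf_I\sigma'(\cdot+\kappa_N).$$
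Convexity gives $\sum_{A\subset I}|A|^3\ge w^3/k^2$. Hence
$$\Delta_N+N^{-3}\ge\frac{w^2}{24k^2}\sum_{I\in\mathcal I}w\,\inf_If_N\,\inf_I\sigma'(\cdot+\kappa_N). \tag{13}$$

As $N\to\infty$, the sum converges to a limit $J_h$, so
$$\liminf_N\,(N/r_N)^2\Delta_N\ge\frac{(1-h)^2e^{-30h}}{(1+2\sqrt h)^2}\cdot\frac{J_h}6.$$
By dominated convergence, $J_h\to J$ as $h\to0$. Together with (11), this proves Theorem 3. ∎

## D.3 Converse for Rayleigh Fading

The demodulator observes $(G,\ gGX+W)$, where $G^2$ is exponential with unit mean. Given $X=1$, the moment generating function of $L$ is $1/(1-2g^2(\theta+\theta^2))$. Consequently,
$$f_+(t)\propto\exp\Big(\frac t2-\frac{|t|}2\sqrt{1+2/g^2}\Big).$$
This channel is regular and symmetric.

Fix $h=\frac14$. There is a constant $c'$ such that $e^{-cr}m(r)\ge e^{-c'r}$ for all $r\ge1$. Take $r=(\ln N)/c'$. By Section D.1, for large $N$,
$$e^{-cr}m(r)\ge N^{-1}>\Delta_N+N^{-3}.$$
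The derivation of (12) and (13) therefore applies. The sum in (13) has a positive limit, and $k=O(N/\ln N)$. Thus $\Delta_N=\Omega((\ln N)^2/N^2)$, which completes the proof of Theorem 5. ∎
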